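\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\def\be{\boldsymbol{\eta}}
\def\hbe{\hat{\boldsymbol{\eta}}}
\def\B{\mathcal{B}}
\def\oE{\operatorname{E}}

\title{A Sharp Degree Threshold for Uniform Consistency in Block Models with Continuous Labels and a Vanishing Edge Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{liu2017} proved that the maximum likelihood estimator (MLE) of continuous community labels is uniformly consistent when the average degree satisfies $D\gg n^{4/5}(\log n)^{8/5}$. With finitely many labels, $D\gg\log n$ is enough. They guessed that some gap is unavoidable, but had no example. We determine the worst-case gap under the properties that their proof uses, namely a Lipschitz log likelihood on a compact label space and quadratic growth of the Kullback--Leibler divergence. These properties allow an edge type to have probability zero at the true labels. Under them, the MLE is uniformly consistent if $D\ge n^{(\log 2+\varepsilon)/\log\log n}$. We construct a correctly specified signed network model with these properties in which, with high probability, every global maximizer has uniform error above $1/2$ whenever $D\to\infty$ and $D\le n^{(\log 2-\varepsilon)/\log\log n}$. In this model, if $D\ge(\log n)^2$, maximizing over a dyadic grid recovers the labels exactly unless the mesh is as small as $D^{-c\log\log D}$, and this order is sharp below the threshold. If no rate of growth is assumed, polynomial degree is sufficient, and it is necessary in the worst case even for $C^\infty$ links. All our examples have a vanishing edge type, so the lower bounds say nothing about links bounded away from zero.
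\end{abstract}

\tableofcontents

\section{Introduction}

In a stochastic block model (SBM) every node has a hidden label, and the labels determine the law of the edges. For a fixed finite set of labels, \citet{bickel2009} and \citet{zhao2012} showed that the maximizer of a regular, identifiable criterion recovers all labels once the average degree $D$ grows faster than $\log n$. The same condition serves for the likelihood and for modularities.

\citet{liu2017} carried this framework over to a continuum of labels. Their condition for uniform consistency of the MLE is $D\gg n^{4/5}(\log n)^{8/5}$, whereas their condition for the MLE over a grid is $D\gg(\log n)^8$. In their Question 2.8 they asked whether a power of $\log n$ suffices without a grid. They expected that it does not, and searched for an example numerically without success.

Later work gave positive results for structured models. For pairwise comparisons the log likelihood is concave, and polylogarithmic degree suffices \citep{chen2019,han2020,han2023}. See \citet{yang2026} for general comparison graphs. For inner product latent space models, \citet{li2023} proved uniform consistency and asymptotic normality down to degree $n^{\varepsilon}$, and \citet{tian2026} removed an eigengap condition from that theory. We know of no earlier model in which the exact MLE fails to be uniformly consistent at a degree far above $\log n$, although the labels are identifiable, the label space is compact and the log likelihood is Lipschitz.

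We give such a model. Its threshold is $n^{(\log2+o(1))/\log\log n}$, which lies above every power of $\log n$ and below every power of $n$. We also show that no model with a Lipschitz log likelihood and quadratic growth (assumption \ref{ass} below) has a higher threshold. These are the properties from which \citet{liu2017} derive their condition, so this is exactly how far the condition can be improved on that basis. Their stated assumption is stronger. In particular it bounds the link away from zero, and our examples violate that bound. Section \ref{sec:general} makes the comparison precise.

Our upper bounds use known tools. The inequality for a single node and the expansion of the set of badly estimated nodes come from the proofs of Theorems 2.6 and 2.11 of \citet{liu2017}. Running such an expansion through a sequence of error levels is the chaining idea of \citet{han2020,han2023}. Our main contribution is the examples, together with the fact that they match the upper bounds.

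\subsection{Outline}

Section \ref{sec:example} presents the signed network model and its threshold. Section \ref{sec:general} gives the matching general result. Section \ref{sec:smooth} treats polynomial and $C^\infty$ links. Section \ref{sec:grid} determines how fine a discretization may be. All proofs are in section \ref{sec:proof}.

\subsection{Model description}

Let $\mathcal S$ be a finite set of connection types, in which $\mathbf 0$ means no edge. Node $i$ has a label $\eta_i$ in a set $\B\subset\mathbb R^p$. The variables $Y_{ij}\in\mathcal S$, $i<j\le n$, are independent with law
\begin{align}\label{model}
\Theta(y;\eta_i,\eta_j)=\mu_n f(y;\eta_i,\eta_j)\quad(y\ne\mathbf 0),\qquad
\Theta(\mathbf 0;\eta_i,\eta_j)=1-\mu_nF(\eta_i,\eta_j),
\end{align}
where $F=\sum_{y\neq \mathbf 0}f(y;\cdot,\cdot)$. The set $\B$ and the link $f\ge0$ are known and do not depend on $n$. The density $\mu_n\le1$ is known, and we always assume $\mu_n\sup F\le1/2$. We put $D=n\mu_n$. A \emph{model} consists of $\mathcal S,\B,f$ and a true label vector $\be^*\in\B^n$ for each $n$. This is the model of \citet{liu2017} without an unknown global parameter.

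The log likelihood, centered at the truth, is
\[
L(\be)=\sum_{i<j}L_{ij}(\eta_i,\eta_j),\qquad
L_{ij}(x,x')=\log\frac{\Theta(Y_{ij};x,x')}{\Theta(Y_{ij};\eta_i^*,\eta_j^*)}.
\]
An \emph{MLE} $\hbe$ is any global maximizer of $L$ over $\B^n$. The Kullback--Leibler divergence is $K(\be)=-\oE L(\be)$.

\subsection{Notations}

For $i>j$ put $Y_{ij}=Y_{ji}$ and $L_{ij}(x,x')=L_{ji}(x',x)$. Let $A_{ij}=I(Y_{ij}\ne\mathbf0)$, let $E$ be the set of edges, and let $N_i$ be the set of neighbors of $i$. For sets of nodes $M,M'$ write $e(M,M')=\sum_{i\in M}|N_i\cap M'|$. We write $|x|$ for the Euclidean norm and $\|\be\|_\infty=\max_i|\eta_i|$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. The abbreviation w.h.p.\ means with probability tending to one.

\section{Main Result}

We call the MLE \emph{weakly consistent} if $n^{-1}\sum_i|\hat\eta_i-\eta_i^*|^2\to0$ in probability, and \emph{uniformly consistent} if $\|\hbe-\be^*\|_\infty\to0$ in probability. Both our positive and our negative statements hold for all maximizers at once, so tie breaking plays no role.

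\subsection{Inconsistency in a signed network model}\label{sec:example}

Let $\mathcal S=\{\mathbf0,+,-\}$ and $\B=[-1,1]$. Fix $\kappa>1$, put $\varphi(x)=|x|^\kappa/2$, and define
\begin{align}\label{g}
g(x,x')=\min\Big\{|x+x'|,\ \big||x'|-\varphi(x)\big|,\ \big||x|-\varphi(x')\big|\Big\}.
\end{align}
The link is
\begin{align}\label{ex1}
f(+;\cdot,\cdot)=1-h+r,\qquad f(-;\cdot,\cdot)=h,\qquad
h=\tfrac12g,\qquad r(x,x')=\big(|xx'|-\tfrac14\big)_+.
\end{align}
We take $\be^*=0$ and $\mu_n\le1/4$. The data are then an Erd\H{o}s--R\'enyi graph $G(n,\mu_n)$ in which every edge is positive. The link is symmetric and Lipschitz, and $f(+;\cdot,\cdot)\ge1/2$.

\begin{theorem}\label{th1}
Fix $\kappa>1$ and $\varepsilon>0$. In model (\ref{ex1}), $K(\be)\ge cD\sum_i|\eta_i|^\kappa$ for all $n\ge7$ and all $\be$. Moreover:
\begin{enumerate}
\item if $D\to\infty$ and $D\le n^{(\log\kappa-\varepsilon)/\log\log n}$, then w.h.p.\ every MLE satisfies $\|\hbe-\be^*\|_\infty>1/2$;
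\item if $D\ge n^{(\log\kappa+\varepsilon)/\log\log n}$, then w.h.p.\ the only MLE is $\be^*$.
\end{enumerate}
\end{theorem}

The mechanism is overfitting spread over many distances from one node. That node takes the wrong label $1$ and gains a constant on each of its edges. The nodes at distance $m$ from it take labels $\pm z_m$, where $z_0=1$ and $z_{m+1}=\varphi(z_m)$. Edges between consecutive layers then cost nothing, and the signs can be chosen so that edges inside a layer cost nothing either. The layers grow like $D^m$, but $z_m$ decays doubly exponentially. After $k\approx\log\log D/\log\kappa$ layers it is therefore cheap to return to the true label. The threshold is the degree at which $D^k$ reaches $n$, so that the layers no longer fit in the network.

\subsection{A general result on the threshold}\label{sec:general}

\begin{assumption}\label{ass}\
\begin{enumerate}
\item $\B$ is compact and $f$ is continuous.
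\item For each $y\ne\mathbf0$, either $f(y;\cdot,\cdot)>0$ on $\B^2$, or $f(y;\eta_i^*,\eta_j^*)=0$ for all $n$ and all $i<j$.
\item There is a nondecreasing function $\omega\ge 0$, with $\omega(t)>0$ for $t>0$, such that for all large $n$ and all $\be\in\B^n$,
\[
K(\be)\ge D\sum_{i\le n}\omega(|\eta_i-\eta_i^*|).
\]
\end{enumerate}
We say that the model has \emph{exponent $\kappa$} if, in addition, $f$ is Lipschitz and one can take $\omega(t)=ct^\kappa$.
\end{assumption}

Item (2) says that every edge type that actually occurs has a positive link. So the terms $L_{ij}$ are bounded and as regular as $f$. Item (3) is an identifiability condition. It presupposes that any symmetry of the labels has been removed.

\begin{theorem}\label{th2}
Suppose the model satisfies assumption \ref{ass}.
\begin{enumerate}
\item If $D/\log n\to\infty$, the MLE is weakly consistent.
\item If $D\ge n^\alpha$ for some fixed $\alpha>0$, the MLE is uniformly consistent.
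\item If the model has exponent $\kappa>1$ and $D\ge n^{(\log\kappa+\varepsilon)/\log\log n}$ for some fixed $\varepsilon>0$, the MLE is uniformly consistent.
\end{enumerate}
\end{theorem}

Model (\ref{ex1}) has exponent $\kappa$. By theorem \ref{th1}, the constant $\log\kappa$ in conclusion (3) is thus the best possible for every $\kappa>1$.

The case $\kappa=2$ corresponds to \citet{liu2017}. The proof of their Corollary 2.7 uses their Assumption 2.3 to get bounded Lipschitz log likelihood terms and quadratic growth of $K$, both globally and in one coordinate. Model (\ref{ex1}) with $\kappa=2$ has all of these properties. Hence no argument based on them alone can reach polylogarithmic degree, and no power of $\log n$ suffices for model (\ref{model}) in general.

However, model (\ref{ex1}) does not satisfy that assumption itself. The link $f(-;\cdot,\cdot)$ vanishes at the truth, $f$ is not twice differentiable, and the quadratic growth holds for $K$ but not for the squared Euclidean distance between links. We therefore do not answer their Question 2.8 for models that satisfy their Assumption 2.3 in full.

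\subsection{Smooth links}\label{sec:smooth}

The failure is not caused by the corners of (\ref{g}). Call a function $\varphi$ on $[-1,1]$ \emph{admissible} if it is even, continuous, nondecreasing on $[0,1]$, and $0<\varphi(x)\le|x|/2$ for $x\ne0$. For an admissible $\varphi$ let $\B=[0,1]$, $\be^*=0$, $\mu_n\le1/4$, and
\begin{equation}\label{ex2}
\begin{gathered}
f(+;\cdot,\cdot)=1-h+r,\qquad f(-;\cdot,\cdot)=h,\\
h(x,x')=\tfrac12\big(x'-\varphi(x)\big)^2\big(x-\varphi(x')\big)^2,\qquad r(x,x')=2xx'h(x,x').
\end{gathered}
\end{equation}

\begin{theorem}\label{th3}
Model (\ref{ex2}) satisfies assumption \ref{ass} for every admissible $\varphi$.
\begin{enumerate}
\item Let $\varphi(x)=x^2/2$, so that the link is a polynomial. If $D\to\infty$ and $D\le n^{1/(3\log\log n)}$, then w.h.p.\ every MLE satisfies $\|\hbe-\be^*\|_\infty>1/2$. If $D\ge n^{3/\log\log n}$, the MLE is uniformly consistent.
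\item For every sequence $D\to\infty$ with $D=n^{o(1)}$ there is an admissible $\varphi$, not depending on $n$, such that the link is $C^\infty$ and w.h.p.\ every MLE satisfies $\|\hbe-\be^*\|_\infty>1/2$.
\end{enumerate}
\end{theorem}

The proof of conclusion (2) applies equally along a subsequence. Together with theorem \ref{th2}(2), this gives the following.

\begin{corollary}\label{cor}
Let $D\to\infty$ and $\mu_n\le1/4$. The MLE is uniformly consistent in every model satisfying assumption \ref{ass} if and only if $\liminf_n\log D/\log n>0$. The same equivalence holds if only $C^\infty$ links on $[0,1]^2$ are considered.
\end{corollary}

\subsection{How fine the discretization may be}\label{sec:grid}

\citet{liu2017} proposed to maximize the likelihood over a grid that is fine, but not excessively so. In model (\ref{ex1}) the grid does repair the MLE, and the restriction on its fineness is necessary. Let $\delta_n$ be a negative integer power of $2$, and let $\tilde\B=\delta_n\mathbb Z\cap[-1,1]$. This grid contains the true label.

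\begin{theorem}\label{th4}
Consider model (\ref{ex1}) with $\kappa=2$. Suppose $D\ge(\log n)^2$, and put $\lambda=\log_2\log D$.
\begin{enumerate}
\item If $\delta_n\ge D^{-\lambda/5}$, then w.h.p.\ the only maximizer of $L$ over $\tilde\B^n$ is $\be^*$.
\item If $\delta_n\le D^{-2\lambda}$ and $D\le n^{(\log2-\varepsilon)/\log\log n}$ for some fixed $\varepsilon>0$, then w.h.p.\ every maximizer of $L$ over $\tilde\B^n$ has uniform error greater than $1/2$.
\end{enumerate}
\end{theorem}

For example, let $D=(\log n)^2$. For every fixed $a>0$, a dyadic mesh of order $(\log n)^{-a}$ gives exact recovery. A dyadic mesh of order $n^{-a}$ gives an estimator that is not uniformly consistent.

\section{Conclusion}

Once edge types of probability zero are allowed, continuous labels can require a much denser network than finitely many labels do. For Lipschitz links with exponent $\kappa>1$, the worst-case threshold is $n^{(\log\kappa+o(1))/\log\log n}$. Without a rate of identifiability it is polynomial. In the main example the failure is due to the estimator and not to a lack of information, since the same likelihood succeeds on a grid.

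Only positive edges are observed in our examples. So their log likelihoods, written out in (\ref{L}) below, can also be read as criteria on an ordinary undirected graph. In this form they show that the $\log n$ condition for general criteria does not carry over from finite to compact label spaces under Lipschitz continuity and quadratic growth alone.

\section{Proof}\label{sec:proof}

\subsection{Proof of theorem \ref{th2}}

By assumption \ref{ass}(2), almost surely only types with a positive link are observed. For these types $\log f$ is uniformly continuous. Also, $a\mapsto\log(1-a)$ is $2$-Lipschitz on $[0,1/2]$. Hence there is a bounded nondecreasing function $\psi$, independent of $n$ and with $\psi(t)\to0$ as $t\to0$, such that almost surely
\begin{align}\label{modulus}
|L_{ij}(x,x')-L_{ij}(v,v')|\le(A_{ij}+\mu_n)\,\psi\big(\max\{|x-v|,|x'-v'|\}\big)
\end{align}
for all labels. If $f$ is Lipschitz we can take $\psi(t)\le Ct$. Replacing $\omega$ by $\min\{\omega,1\}$, we assume $\omega\le1$. Put
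\[
\Delta_n=\sqrt{\log n/D}+\psi(1/n).
\]

\begin{lemma}\label{lem1}
Suppose assumption \ref{ass} holds and $D/\log n\to\infty$. There is a constant $C_1\ge1$ such that w.h.p.:
\begin{enumerate}
\item[(a)] $|N_i|\le C_1D$ for all $i$;
\item[(b)] $e(M,M')\le C_1(\mu_n|M||M'|+|M'|\log n)$ for all sets $M\subseteq M'$;
\item[(c)] $|L(\be)+K(\be)|\le C_1nD\Delta_n$ for all $\be$;
\item[(d)] $|L(\be)+K(\be)|\le C_1D\Delta_n$ for all $\be$ that differ from $\be^*$ in at most one coordinate.
\end{enumerate}
\end{lemma}

\begin{proof}
Each edge is present with probability at most $C_0\mu_n$, where $C_0=1+\sup F$. A sum of independent Bernoulli variables with mean at most $m$ is at least $u$ with probability at most $(em/u)^u\le e^{-u}$, provided $u\ge e^2m$. Taking $u=e^2C_0D$ gives (a).

For (b), note that $e(M,M')$ is at most twice the number of edges with one end in $M$ and the other in $M'$. Take $u=e^2C_0\mu_n|M||M'|+4|M'|\log n$. There are at most $(2n)^b$ pairs $M\subseteq M'$ with $|M'|=b$, and $\sum_{b\ge1}(2n)^bn^{-4b}\to0$.

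By (\ref{modulus}), $|L_{ij}|\le C(A_{ij}+\mu_n)$. So at fixed labels these terms are bounded and have variance at most $C\mu_n$. By Bernstein's inequality, a sum of at most $N$ of them deviates from its mean by more than $u$ with probability at most $2\exp\{-cu^2/(N\mu_n+u)\}$. Choose a $1/n$-net of $\B$ with at most $Cn^p$ points, and let $C'$ be a large constant.

For (c), take $N=n^2$ and $u=C'n\sqrt{D\log n}$, with a union bound over the at most $(Cn^p)^n$ vectors of net points. For (d), take $N=n$ and $u=C'\sqrt{D\log n}$, with a union bound over the coordinate and its net value. By (\ref{modulus}) and (a), moving the varying coordinates to the net changes $L$ and $K$ by at most $CnD\psi(1/n)$ in the first case and $CD\psi(1/n)$ in the second.
\end{proof}

In the next two lemmas we work on the event of lemma \ref{lem1}. We let $\hbe$ be any maximizer of $L$ over $\tilde\B^n$, where $\tilde\B\subseteq\B$ is any closed set that contains the true labels. Put
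\[
u_i=|\hat\eta_i-\eta_i^*|,\qquad M_t=\{i:u_i\ge t\}.
\]

\begin{lemma}\label{lem2}
We have $|M_t|\le C_1n\Delta_n/\omega(t)$ for all $t>0$. Moreover, there is a constant $C_2$ such that, whenever $0<s\le t$ and
\begin{align}\label{cond}
C_2\big(\psi(s)+\Delta_n/\omega(s)\big)\le\omega(t),
\end{align}
we have
\begin{align}\label{growth}
|M_s|\ge\frac{D\,\omega(t)}{C_2\log n}\,|M_t|.
\end{align}
\end{lemma}

\begin{proof}
Since $L(\hbe)\ge L(\be^*)=0$, lemma \ref{lem1}(c) gives $D\sum_i\omega(u_i)\le K(\hbe)\le C_1nD\Delta_n$. This proves the first claim.

Let $\be^{(i)}$ be $\be^*$ with its $i$-th coordinate replaced by $\hat\eta_i$. Optimality of $\hbe$ gives
\[
\sum_{j\ne i}\big[L_{ij}(\hat\eta_i,\hat\eta_j)-L_{ij}(\eta_i^*,\hat\eta_j)\big]\ge0 .
\]
Replacing every $\hat\eta_j$, $j\neq i$, by $\eta_j^*$ turns the left side into $L(\be^{(i)})$. By lemma \ref{lem1}(d), $L(\be^{(i)})\le-D\omega(u_i)+C_1D\Delta_n$. So (\ref{modulus}) yields
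\[
D\omega(u_i)\le C_1D\Delta_n+2\sum_{j\ne i}(A_{ij}+\mu_n)\psi(u_j).
\]
Bound $\psi(u_j)$ by $\psi(s)$ for $j\notin M_s$, and by a constant for $j\in M_s$. Summing over $i\in M_t$ and using lemma \ref{lem1}(a), we get
\[
D\omega(t)|M_t|\le C\big[D|M_t|(\Delta_n+\psi(s))+e(M_t,M_s)+\mu_n|M_t||M_s|\big].
\]
Now apply lemma \ref{lem1}(b) and the bound $\mu_n|M_s|\le C_1D\Delta_n/\omega(s)$. For a suitable $C_2$,
\[
D\omega(t)|M_t|\le\tfrac12C_2\Big[D|M_t|\big(\psi(s)+\Delta_n/\omega(s)\big)+|M_s|\log n\Big].
\]
Under (\ref{cond}) the first term on the right is at most half of the left side, and (\ref{growth}) follows.
\end{proof}

\begin{lemma}\label{lem3}
Suppose the model has exponent $\kappa>1$ and $D\ge(\log n)^2$. Fix $t_0\in(0,1]$ and $\gamma\in(0,1)$, and let $k=\lfloor\gamma\log\log D/\log\kappa\rfloor$. Then for large $n$,
\[
|\{i:u_i>0\}|\ge\big(D^{1-o(1)}/\log n\big)^k\,|M_{t_0}|,
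\]
where the $o(1)$ term is deterministic.
\end{lemma}

\begin{proof}
Put $t_{m+1}=c't_m^\kappa$, where the constant $c'\le1$ is small enough that $C_2\psi(t_{m+1})\le\omega(t_m)/2$ for all $m$. For $m\le k$,
\[
\log(1/t_m)\le C\kappa^m\le C(\log D)^\gamma .
\]
Hence $\omega(t_m)\ge D^{-o(1)}$ uniformly in $m\le k$. Since $\Delta_n\le CD^{-1/4}$, condition (\ref{cond}) holds with $(s,t)=(t_{m+1},t_m)$ for all $m<k$ once $n$ is large. Apply (\ref{growth}) $k$ times.
\end{proof}

We can now prove the theorem. Conclusion (1) holds because $\B$ is bounded and, by lemma \ref{lem2}, $|M_t|=o(n)$ for every fixed $t>0$.

For conclusion (2), fix $t_0>0$ and an integer $k>2/\alpha$. Choose constants $t_0\ge t_1\ge\dots\ge t_k>0$ with $C_2\psi(t_{m+1})\le\omega(t_m)/2$. Since $\Delta_n\to0$, condition (\ref{cond}) holds at every step for large $n$. So $n\ge|M_{t_k}|\ge n^{k\alpha/2}|M_{t_0}|$, which forces $M_{t_0}=\emptyset$.

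For conclusion (3), choose $\gamma<1$ with $\gamma(1+\varepsilon/\log\kappa)>1$. The condition on $D$ gives $\log n=D^{o(1)}$ and $\log\log D\sim\log\log n$. The logarithm of the factor in lemma \ref{lem3} is therefore
\[
(1-o(1))\,k\log D\ge(1-o(1))\,\gamma\,(1+\varepsilon/\log\kappa)\log n,
\]
which exceeds $\log n$ for large $n$. Thus $M_{t_0}=\emptyset$ for every fixed $t_0\in(0,1]$. \qed

\subsection{Proof of theorem \ref{th1}}

We first check identifiability. The function $g$ vanishes on several curves, but it cannot be small on all pairs from a set of seven labels.

\begin{lemma}\label{lem4}
Let $\varphi$ be admissible and let $g$ be given by (\ref{g}). For $n\ge7$, $q>0$ and $\be\in[-1,1]^n$,
\[
\sum_{i<j}g(\eta_i,\eta_j)^q\ge\frac{n-1}{42\cdot5^q}\sum_i\varphi(\eta_i)^q .
\]
\end{lemma}

\begin{proof}
We claim that among any seven labels $x,v_1,\dots,v_6$ some pair has $g\ge\varphi(x)/5$. We may assume $x\ne0$. Put $w=\varphi(x)$, so that $|x|\ge2w>0$. Suppose $g(x,v_l)<w/5$ for all $l$. Then every $v_l$ lies in one of the five sets
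\[
\{|v+x|<w/5\},\qquad\{\pm v>0,\ ||v|-w|<w/5\},\qquad\{\pm v>0,\ |\varphi(v)-|x||<w/5\}.
\]
Two of the six labels, say $v$ and $v'$, lie in the same set, and so they have the same sign. For the three kinds of set we have, respectively,
\begin{align*}
|v|-\varphi(v')&\ge(|x|-w/5)-(|x|+w/5)/2\ge7w/10,\\
|v|-\varphi(v')&\ge4w/5-3w/5=w/5,\\
|v|-\varphi(v')&\ge2\varphi(v)-\varphi(v')\ge|x|-3w/5\ge w.
\end{align*}
The same bounds hold with $v$ and $v'$ exchanged. Also $|v+v'|\ge|v|\ge w/5$. So $g(v,v')\ge w/5$, which proves the claim.

Hence the sum of $g^q$ over the $21$ pairs is at least $(\varphi(x)/5)^q$. Averaging over all ordered $7$-tuples of distinct nodes gives the lemma.
\end{proof}

In both models (\ref{ex1}) and (\ref{ex2}), the type $-$ has true probability zero. Jensen's inequality gives
\[
-\oE L_{ij}\ge-\log\oE e^{L_{ij}}=-\log\big(1-\mu_nh(\eta_i,\eta_j)\big),
\]
and therefore
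\begin{align}\label{KL}
K(\be)\ge\mu_n\sum_{i<j}h(\eta_i,\eta_j).
\end{align}
In model (\ref{ex1}), lemma \ref{lem4} with $q=1$ now gives $K(\be)\ge cD\sum_i|\eta_i|^\kappa$. So this model satisfies assumption \ref{ass} with exponent $\kappa$.

In both models $0\le h\le1/2$, $0\le r\le1$ and $F=1+r$. Writing $h_{ij}=h(\eta_i,\eta_j)$ and $r_{ij}=r(\eta_i,\eta_j)$, we have almost surely
\begin{align}\label{L}
L(\be)=\sum_{\{i,j\}\in E}\log(1-h_{ij}+r_{ij})+\sum_{\{i,j\}\notin E}\log\Big(1-\frac{\mu_n}{1-\mu_n}r_{ij}\Big).
\end{align}

Let $V_m$ be the set of nodes at graph distance $m$ from node $1$.

\begin{lemma}\label{lem5}
Let $D\to\infty$ and let $k=k_n\ge1$ be deterministic. In $G(n,\mu_n)$, w.h.p.
\[
|V_1|\ge D/2,\qquad\sum_{m\le k}|V_m|\le D^{k+1},\qquad e(V_k,V_{k+1})\le D^{k+3/2}.
\]
Conditionally on all the sets $V_m$, the pairs that lie inside a layer are edges independently with probability $\mu_n$.
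\end{lemma}

\begin{proof}
The first bound follows from Chebyshev's inequality. The expected number of paths of length $m$ starting at node $1$ is at most $D^m$. Every node of $V_m$ ends such a path, and every edge from $V_k$ to $V_{k+1}$ ends such a path of length $k+1$. Markov's inequality gives the other two bounds. The last claim holds because adding or deleting edges inside a layer changes no distance from node $1$.
\end{proof}

\emph{Proof of conclusion (1).} If $\|\be\|_\infty\le1/2$, then all $r_{ij}$ vanish and $L(\be)\le0$. So it suffices to find, w.h.p., one vector $\be$ with $L(\be)>0$.

Let $z_0=1$ and $z_{m+1}=\varphi(z_m)$, that is,
\[
z_m=2^{-(\kappa^m-1)/(\kappa-1)}.
\]
Let $k$ be the least positive integer with
\begin{align}\label{k}
z_{k+1}\le D^{-(k+1)}.
\end{align}
Condition (\ref{k}) reads $(\kappa^{k+1}-1)/(k+1)\ge(\kappa-1)\log_2D$, so $k\sim\log\log D/\log\kappa$. The upper bound on $D$ then gives
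\[
(k+2)\log D\le(1-\varepsilon/\log\kappa+o(1))\log n,
\]
and hence $D^{k+2}/n\to0$.

Condition on the layers, and suppose $\sum_{m\le k}|V_m|\le D^{k+1}$. By lemma \ref{lem5}, the expected number of cycles contained in one of the layers $V_1,\dots,V_k$ is at most
\[
\sum_{l\ge3}(\mu_nD^{k+1})^l=\sum_{l\ge3}(D^{k+2}/n)^l\to0 .
\]
So w.h.p.\ each of these layers induces a forest. We can then choose signs $\sigma_i\in\{-1,1\}$ that differ at the two ends of every edge inside these layers. Define
\begin{align}\label{config}
\eta_i=\sigma_iz_m\quad\text{for }i\in V_m,\ 0\le m\le k,\qquad\eta_i=0\quad\text{otherwise}.
\end{align}

We evaluate (\ref{L}) at this vector. Since $z_1=1/2$ and $z_2<1/4$, the only pairs with $r_{ij}\ne0$ are the edges at node $1$, and on them $r_{ij}=1/4$. In particular the second sum in (\ref{L}) vanishes. An edge with both ends in $V_0\cup\dots\cup V_k$ either lies inside a layer or joins consecutive layers. In the first case $\eta_i=-\eta_j$. In the second case $|\eta_j|=\varphi(\eta_i)$, where $j$ is the farther end. In both cases $h_{ij}=0$. The only edges with $h_{ij}\ne0$ therefore join $V_k$ to $V_{k+1}$, and on them $h_{ij}=z_{k+1}/2$.

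Using $\log(1-a)\ge-2a$ on $[0,1/2]$, lemma \ref{lem5} and (\ref{k}), we obtain w.h.p.
\[
L(\be)\ge|V_1|\log\tfrac54-e(V_k,V_{k+1})\,z_{k+1}\ge\tfrac D2\log\tfrac54-\sqrt D>0 .
\]
This proves conclusion (1).

For conclusion (2) we need one more lemma.

\begin{lemma}\label{lem6}
Consider model (\ref{ex1}) with $D/\log n\to\infty$. There is $c>0$ such that w.h.p., for every $\be\in[-1,1]^n$, at least $cD|U|$ edges have $h_{ij}\ne0$, where $U=\{i:\eta_i\ne0\}$.
\end{lemma}

\begin{proof}
Let $\beta=1/(48C_1)$. By Chernoff's inequality, w.h.p.\ all degrees are at least $D/2$. A fixed set of at least $\beta n$ nodes spans fewer than $\beta^2nD/8$ edges with probability at most $e^{-cnD}$. There are at most $2^n$ sets, so w.h.p.\ no such set exists. We work on these events and on that of lemma \ref{lem1}.

For $a\ne0$ let $W_a=\{i:\eta_i=a\}$. Since $h(a,a)\ne0$, the conclusion holds if some $|W_a|\ge\beta n$. Suppose this is not the case. For $a\ne0$, the equation $h(a,b)=0$ has at most five solutions $b$, and all of them are nonzero. Let $W_a'$ be the union of $W_a$ and the corresponding sets $W_b$. Then $|W_a'|\le6\beta n$. By the symmetry of $h$ we also have $\sum_a|W_a'|\le6|U|$, where $a$ runs over the nonzero values taken by $\be$. Lemma \ref{lem1}(b) gives, for large $n$,
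\[
\sum_ae(W_a,W_a')\le6C_1\big(\beta D+\log n\big)|U|\le D|U|/4 .
\]
The degrees of the nodes of $U$ sum to at least $D|U|/2$, and every edge from $W_a$ to the complement of $W_a'$ has $h_{ij}\ne0$. Each such edge is counted at most twice. So there are at least $D|U|/8$ of them.
\end{proof}

\emph{Proof of conclusion (2).} By theorem \ref{th2}(3), w.h.p.\ every MLE has $\|\hbe\|_\infty\le1/2$. Then $0\le L(\hbe)=\sum_{E}\log(1-h_{ij})$, so $h_{ij}=0$ on all edges. Lemma \ref{lem6} gives $\hbe=0$. \qed

\subsection{Proof of theorem \ref{th3}}

In model (\ref{ex2}) we have $f(+;\cdot,\cdot)\ge1/2$ and $h\ge g^4/2$. By (\ref{KL}) and lemma \ref{lem4} with $q=4$, assumption \ref{ass} holds with $\omega(t)=c\varphi(\min\{t,1\})^4$. As before, let $z_0=1$ and $z_{m+1}=\varphi(z_m)$.

\begin{lemma}\label{lem7}
Suppose $D\to\infty$ and there are integers $k=k_n\ge2$ with $z_k\le D^{-k}$ and $D^{2k+3}/n\to0$. Then in model (\ref{ex2}), w.h.p.\ every MLE has $\|\hbe\|_\infty>1/2$.
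\end{lemma}

\begin{proof}
If $\|\be\|_\infty\le1/2$, then $0\le r_{ij}\le h_{ij}$, so $L(\be)\le0$ by (\ref{L}). Now give node $1$ the label $1$, give $V_m$ the label $z_{m-1}$ for $1\le m\le k$, and give all other nodes the label $0$.

By lemma \ref{lem5}, w.h.p.\ there are at most $D^{2k+2}$ pairs of nodes with nonzero labels, and $\mu_nD^{2k+2}\to0$. This has two consequences. First, w.h.p.\ no edge lies inside any of the layers $V_1,\dots,V_k$. Second, the second sum in (\ref{L}) is $o(1)$, because $r(x,0)=0$.

Each edge at node $1$ contributes $\log(1+h(1,1))\ge\log(33/32)$. Edges from $V_m$ to $V_{m+1}$ contribute $0$ for $1\le m<k$, and so do edges whose ends both have label $0$. Each edge from $V_k$ to $V_{k+1}$ contributes at least $-2h(z_{k-1},0)\ge-z_k^2\ge-D^{-2k}$. So w.h.p.
\[
L(\be)\ge\tfrac D2\log\tfrac{33}{32}-D^{3/2-k}-o(1)>0 .\qedhere
\]
\end{proof}

\emph{Proof of conclusion (1).} Here $z_m=2^{1-2^m}$. The least $k\ge2$ with $z_k\le D^{-k}$ satisfies $k\sim\log_2\log D$. If $D\le n^{1/(3\log\log n)}$, then
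\[
(2k+3)\log D\le\Big(\frac2{3\log2}+o(1)\Big)\log n .
\]
Since $3\log2>2$, lemma \ref{lem7} applies. For the second statement, note that the model has exponent $8$ and that $\log8<3$. So theorem \ref{th2}(3) applies.

\emph{Proof of conclusion (2).} Let $k_n=\lfloor\log n/(8\log D)\rfloor$. Then $k_n\to\infty$ and $D^{2k_n+3}\le n^{1/4+o(1)}$. The sequence $k_n$ takes each value only finitely often. So we can choose $1=a_0>a_1>a_2>\cdots$, tending to $0$, with $a_{k_n}\le1/n$ for all large $n$. Let $\chi(t)=e^{-1/t}$ for $t>0$ and $\chi(t)=0$ for $t\le0$, and put
\[
\varphi(x)=\sum_{l\ge1}2^{-l-1}a_l\,\chi(|x|-a_l).
\]
Every derivative of $\chi$ is bounded, so $\varphi$ is $C^\infty$ on $[0,1]$. It is nondecreasing there, and it is positive for $x\ne0$ because $a_l\to0$. Only terms with $a_l<|x|$ contribute, so $\varphi(x)\le|x|/2$. Thus $\varphi$ is admissible.

If $|x|\le a_m$, only terms with $l\ge m+1$ contribute, so $\varphi(x)\le a_{m+1}$. By induction $z_m\le a_m$. Hence $z_{k_n}\le1/n\le D^{-k_n}$, and lemma \ref{lem7} applies. \qed

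\subsection{Proof of theorem \ref{th4}}

\emph{Proof of conclusion (1).} We work on the events of lemmas \ref{lem1} and \ref{lem6}. Let $\hbe$ maximize $L$ over $\tilde\B^n$, and evaluate $h_{ij},r_{ij}$ at $\hbe$. Put $U=\{i:\hat\eta_i\ne0\}$ and $M=\{i:|\hat\eta_i|\ge1/4\}$.

The second sum in (\ref{L}) is nonpositive and $\log(1+a)\le a$. Also, $r_{ij}\ne0$ only if $i,j\in M$. So $L(\hbe)\ge0$ implies
\[
\sum_Eh_{ij}\le\sum_Er_{ij}\le C_1D|M| .
\]
On the dyadic grid every value of $h$ is an integer multiple of $\delta_n^2/4$. By lemma \ref{lem6}, the left side is therefore at least $cD|U|\delta_n^2$. Hence
\[
|U|\le C\delta_n^{-2}|M|\le CD^{0.4\lambda}|M| .
\]
On the other hand, apply lemma \ref{lem3} with $t_0=1/4$ and $\gamma=0.9$. Since $\log n\le\sqrt D$, for large $n$
\[
|U|\ge\big(D^{1/2-o(1)}\big)^{\lfloor0.9\lambda\rfloor}|M|\ge D^{0.44\lambda}|M| .
\]
The two bounds give $|U|\le CD^{-0.04\lambda}|U|$. So $U=\emptyset$ for large $n$.

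\emph{Proof of conclusion (2).} Let $k$ be as in (\ref{k}), so that $k\sim\lambda$. For large $n$, the minimality of $k$ gives $z_k>D^{-k}\ge D^{-2\lambda}\ge\delta_n$. The numbers $z_m=2^{1-2^m}$ are powers of $2$, so $\pm z_0,\dots,\pm z_k$ all belong to $\tilde\B$. Thus the vector (\ref{config}) lies in $\tilde\B^n$. W.h.p.\ it has $L>0$, whereas $L(\be)\le0$ whenever $\|\be\|_\infty\le1/2$. \qed

\begin{thebibliography}{}

\bibitem[Bickel and Chen(2009)]{bickel2009}
Bickel, P.~J. and Chen, A. (2009).
A nonparametric view of network models and Newman--Girvan and other modularities.
{\em Proceedings of the National Academy of Sciences}, 106(50):21068--21073.

\bibitem[Chen et~al.(2019)]{chen2019}
Chen, Y., Fan, J., Ma, C., and Wang, K. (2019).
Spectral method and regularized MLE are both optimal for top-$K$ ranking.
{\em The Annals of Statistics}, 47(4):2204--2235.

\bibitem[Han et~al.(2023)]{han2023}
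Han, R., Xu, Y., and Chen, K. (2023).
A general pairwise comparison model for extremely sparse networks.
{\em Journal of the American Statistical Association}, 118. arXiv:2002.08853.

\bibitem[Han et~al.(2020)]{han2020}
Han, R., Ye, R., Tan, C., and Chen, K. (2020).
Asymptotic theory of sparse Bradley--Terry model.
{\em The Annals of Applied Probability}, 30(5):2491--2515.

\bibitem[Li et~al.(2023)]{li2023}
Li, J., Wu, S., Cui, C., Xu, G., and Zhu, J. (2023).
Statistical inference on latent space models for network data.
arXiv:2312.06605.

\bibitem[Liu et~al.(2017)]{liu2017}
Liu, L., Wang, L., and Xu, Q. (2017).
Uniform consistency in stochastic block model with continuous community label.
arXiv:1710.05283.

\bibitem[Tian et~al.(2026)]{tian2026}
Tian, Y., Sun, J., and He, Y. (2026).
Bridging theory and practice: statistical inference for latent space models of networks.
arXiv:2605.08677.

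\bibitem[Yang and Ma(2026)]{yang2026}
Yang, Y. and Ma, C. (2026).
Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs.
arXiv:2610.09030.

\bibitem[Zhao et~al.(2012)]{zhao2012}
Zhao, Y., Levina, E., and Zhu, J. (2012).
Consistency of community detection in networks under degree-corrected stochastic block models.
{\em The Annals of Statistics}, 40(4):2266--2292.

\end{thebibliography}

\end{document}
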